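# The Number of Quadratic Sub-problems that Deterministic Newton-type Methods Need for L1-regularized Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type methods for L1-regularized logistic regression, such as GLMNET and newGLMNET, repeatedly replace the loss with a weighted quadratic function. They are efficient when few such sub-problems are needed. We study how small this number can be made in the worst case. We consider all deterministic methods that learn the data only through calls of two kinds: matrix-vector products, and exact solutions of quadratic sub-problems with arbitrary weights and convex penalties.

For $l$ instances and $n\le l/2$ features, we prove that every such method needs $\Omega(\min(n,\sqrt l))$ calls to come within a factor of two of the optimal value. The bound holds for orthogonal features of unit mean square, whenever the loss parameter satisfies $C^2\ge 10n/\sqrt l$. If also $1\le C\le l$, the bound is tight for such data up to a factor of $\log l$. The same construction shows that, in this model, the $\sqrt l$ factor in interior-point bounds for linear inequalities cannot be improved. Finally, we show that the obstacle is the quadratic form of the sub-problem. If the approximation of each loss may have three pieces, then $O(\log^2(Cl/\epsilon))$ exactly solved sub-problems give accuracy $\epsilon$ on every data set.

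**Keywords:** L1 regularization, logistic regression, Newton methods, interior-point methods, lower bounds

## 1. Introduction

L1-regularized logistic regression is a standard way to obtain a sparse linear classifier. Let $X\in\mathbf R^{l\times n}$ contain $l$ instances as its rows, and let $y\in\{-1,+1\}^l$ contain their labels. We write $A\equiv\operatorname{diag}(y)X$, so $Aw$ is the vector of margins of a model $w$. For a parameter $C>0$, the training problem is

$$\min_w\ f(w)\equiv\|w\|_1+C\sum_{i=1}^l\phi\big((Aw)_i\big),\qquad \phi(z)\equiv\log(1+e^{-z}).\tag{1}$$

We denote its optimal value by $f^*$.

GLMNET (Friedman et al., 2010) solves (1) by a sequence of weighted lasso problems. Yuan et al. (2012) observed that this design saves exp/log operations, because the loss is not evaluated inside a sub-problem. Their newGLMNET adds a line search, shrinking, and an adaptive inner stopping condition. The saving depends on the number of outer iterations being small, and in practice it usually is.

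The known global guarantees are much weaker. They grow with the size of the margins or with a power of the problem size. One may hope that better weights, step sizes, or momentum terms would give a method that always needs only polylogarithmically many sub-problems. In this paper, we show that no deterministic choice does so, and we identify the best possible number up to a logarithmic factor.

In Section 2, we define a framework that allows any rule for constructing the quadratic sub-problems, and we review existing bounds. Section 3 gives our main result, a lower bound of order $\min(n,\sqrt l)$ for every deterministic method in the framework. The difficult data have a perfectly conditioned matrix, and $C=1$ is allowed if $n\le\sqrt l/10$. In Section 4, we attain the bound up to a logarithmic factor by changing only the weights and responses of GLMNET. In Section 5, we show that a polylogarithmic bound becomes possible once each quadratic function is given two linear tails. Section 6 extends the lower bound to L2-loss SVM and to linear inequalities, and Section 7 discusses limitations. Technical proofs are in the appendices.

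Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, $e_j$ is the $j$th unit vector, and logarithms are natural.

## 2. Methods Based on Quadratic Sub-problems

In this section, we specify what the outer loop of a Newton-type method may do, and we then discuss earlier work.

### 2.1 A General Framework

A *call* is a triple $(D,c,h)$. Here $D\in\mathbf R^{l\times l}$ is symmetric positive semi-definite, $c\in\mathbf R^l$, and $h$ is a closed proper convex function on $\mathbf R^n$. We require that $D$ be positive definite or that $h$ be strongly convex. The call poses the sub-problem

$$\min_w\ \tfrac12(Aw)^TD(Aw)+c^TAw+h(w).\tag{2}$$

Its *answer* consists of a minimizer, its margins, and the gradient of the smooth part:

$$w,\qquad z=Aw,\qquad g=A^T(Dz+c).$$

A vector $w$ is a minimizer if and only if $-g\in\partial h(w)$. If $A$ has full column rank, the minimizer exists and is unique.

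**Definition 1.** A *deterministic $T$-call method* knows $l$, $n$, $C$, and $y$. It makes at most $T$ calls, each a function of the earlier answers. It then outputs a vector in $\mathbf R^n$ that is a function of all answers. Its other computation is unrestricted.

The framework contains the following operations and methods.

- If $h$ is the indicator function of a point $w$ and $D=0$, the answer gives $Aw$ and $A^Tc$. Thus each function or gradient evaluation takes at most two calls.
- GLMNET uses $D_{ii}=C\phi''(z_i)$ and $c_i=C\phi'(z_i)-D_{ii}z_i$ at the current margins, with $D$ diagonal and $h=\|\cdot\|_1$.
- The extra diagonal term of newGLMNET and its restriction to a working set can be put in $h$. So can a trust region or a cubic penalty in $w$.
- A line search, or a search over the span of all earlier solutions, needs no call because the margins on that span are known.
- A Newton system with matrix $A^TDA$ plus a known diagonal matrix, as in the interior-point method of Koh et al. (2007), corresponds to a quadratic $h$.

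The weights need not be related to the Hessian, and the function values need not decrease. The essential restriction is that the outer loop sees solutions of sub-problems, but not the internal work of the solver.

### 2.2 Existing Bounds

Karimireddy et al. (2018) prove global linear convergence of proximal and trust-region Newton methods, with rates that depend on the diameter of the level set. For unregularized logistic regression, Carmon et al. (2020) need $\tilde O(\|X(w^0-w^*)\|^{2/3})$ linear systems. Adil et al. (2021) need $\tilde O(l^{1/3})$ linear systems times a factor that depends on the range of the margins. For linear programming, the short-step bound is $\sqrt l$ times a logarithmic factor (Renegar, 1988). The randomized method of Lee and Sidford (2014) replaces $\sqrt l$ with $\tilde O(\sqrt n)$.

Existing lower bounds restrict the problem in other ways. Ouyang and Squires (2021) treat logistic regression, but only for first-order methods. Arjevani et al. (2019) treat second-order methods, but on specially constructed smooth functions. Bounds for interior-point methods (Todd and Ye, 1996; Deza et al., 2008; Allamigeon et al., 2022) assume particular search directions or that the iterates follow a central path. We are not aware of an earlier polynomial lower bound that allows arbitrary, adaptively chosen weights.

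## 3. A Lower Bound for All Deterministic Methods

**Theorem 2.** Let $l,n,T$ be integers with

$$1\le T\le\sqrt l/600\qquad\text{and}\qquad 2T+2\le n\le l/2.\tag{3}$$

Fix $C>0$, any labels, and any deterministic $T$-call method. There is a matrix $X$ with $X^TX=lI$ that has the following properties.

(a) Some $\bar w$ with $\|\bar w\|\le2\sqrt{4T+1}$ has all margins at least one.

(b) The output $\hat w$ of the method has a margin that is not positive.

(c) The function values satisfy

$$f(\hat w)\ge\tfrac15C\sqrt l\log l\qquad\text{and}\qquad f^*\le C+2\sqrt{n(4T+1)}\,\log l.$$

In particular, $f(\hat w)\ge3f^*$ if $C^2\ge10n/\sqrt l$.

We prove the theorem by an adversary that fixes the data only as far as the answers require. This device is classical for matrix-vector products (Nemirovsky, 1992). The difficulty here is that the solution of (2) depends on the whole matrix.

Our adversary keeps two positive vectors in $\mathbf R^l$. The vector $p$ can still be placed in the range of $A$, so the data may be separable. The vector $q$ is orthogonal to all margins seen so far, so the method has found no separator. We show that any call can be answered after moving $O(\sqrt l)$ of the mass of $p$ and $q$ to three coordinates. Each vector starts with mass $l$, and the adversary survives a constant times $\sqrt l$ calls.

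We write $A=\sqrt l\,U$, where $U$ has orthonormal columns. A call $(D,c,h)$ on $A$ is the call $(lD,\sqrt l\,c,h)$ on $U$, with $z$ rescaled. We may therefore assume that the method makes exactly $T$ calls on $U$.

### 3.1 Nearly Nonnegative Vectors

The adversary needs vectors that satisfy many linear equations and have only very small negative entries.

**Lemma 3.** Let $m,G$ be positive integers, let $W\subset\mathbf R^l$ be a subspace of dimension at most $m$, and let $J$ be a set of more than $2mG$ coordinates. There are $j\in J$ and a vector $v$ supported on $J\setminus\{j\}$ such that

$$e_j-v\perp W,\qquad\|v\|_\infty\le1/G,\qquad\|v\|^2\le1/G.$$

The proof is in Appendix A. We always use $m=8T$ and $G=\lceil8\sqrt l\,\rceil$. By (3), $2mG\le0.24\,l$, so the lemma applies whenever $|J|\ge l/4$.

### 3.2 Information Kept by the Adversary

After $k$ calls, the adversary holds

- a subspace $Y\subset\mathbf R^n$ and a linear isometry $U_k:Y\to\mathbf R^l$, whose image we denote by $Z$;
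- a subspace $R\subset\mathbf R^l$;
- vectors $p,q\in\mathbf R^l$.

We call an $l\times n$ matrix *consistent* if it has orthonormal columns, agrees with $U_k$ on $Y$, and has range orthogonal to $R$. The following properties are maintained.

**(P1)** We have $\dim Y\le2k$, $\dim R\le k$, and $Z\perp R$. Every consistent matrix produces the $k$ answers already given.

**(P2)** We have $p\perp R$, $q\perp Z$, and

$$p^Tq=l,\qquad\|p\|^2=(4k+1)l,\qquad\|q\|^2=(k+1)l.$$

**(P3)** We have $p=\mathbf 1+\hat p-\delta$ and $q=\mathbf 1+\hat q-\gamma$, where $\hat p,\hat q\ge0$ and

$$\|\delta\|_\infty\le\tfrac12,\qquad\|\gamma\|_\infty\le\tfrac12,\qquad\|\delta\|^2+\|\gamma\|^2\le3k\sqrt l.$$

The vector $\hat q$ has at most $k$ nonzero entries, each at most $\sqrt l$.

Initially $Y=\{0\}$, $R=\{0\}$, and $p=q=\mathbf 1$. Note that (P3) implies $p_i,q_i\ge1/2$ for all $i$.

### 3.3 Answering One Call

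Suppose that the properties hold after $k<T$ calls, and let $(D,c,h)$ be the next call. We proceed in four steps.

**Step 1: two directions with the same curvature.** Define

$$J\equiv\{i:\ |\delta_i|\le\tfrac14,\ |\gamma_i|\le\tfrac14,\ \hat q_i=0\}.$$

Only coordinates in $J$ will be changed. Freezing the coordinates that approach a limit is a familiar idea in discrepancy theory (Beck and Fiala, 1981; Lovett and Meka, 2015). By (P3) and (3), at most $48k\sqrt l+k\le l/10$ coordinates lie outside $J$. Hence $J$ contains three disjoint sets $J_1,J_2,J_3$, each of size at least $l/4$. Let

$$W\equiv Z+DZ+R+\operatorname{span}\{c,\,p,\,Dp,\,q,\,\delta,\,\gamma\}.$$

For $s=1,2,3$ in turn, apply Lemma 3 to $J_s$ and to the subspace $W+\operatorname{span}\{Du_{s'}:s'<s\}$, and put

$$u_s\equiv\frac{e_{j_s}-v_s}{\|e_{j_s}-v_s\|}.$$

Each of these subspaces has dimension at most $5k+8\le8T$, as required. The vectors $u_s$ are orthogonal to $W$. They are orthonormal because their supports are disjoint, and $u_s^TDu_{s'}=0$ for $s\ne s'$.

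Renumber them so that $d_s\equiv u_s^TDu_s$ satisfies $d_1\le d_2\le d_3$. Choose $\theta\in[0,1]$ with $d_2=\theta d_1+(1-\theta)d_3$, and set

$$a\equiv\sqrt\theta\,u_1+\sqrt{1-\theta}\,u_3,\qquad b\equiv u_2.$$

Then $a$ and $b$ are unit vectors with

$$a,b\perp W,\qquad a^Tb=0,\qquad a^TDa=b^TDb.\tag{4}$$

**Step 2: the new positive vectors.** Set

$$p'\equiv p+2\sqrt l\,a,\qquad q'\equiv q+\sqrt l\,b.$$

By (4), we have $p'\perp R$ and $q'\perp Z$, and the three equations in (P2) hold for $k+1$.

To verify (P3), write

$$p'-p=\beta_1(e_{j_1}-v_1)+\beta_3(e_{j_3}-v_3),\qquad q'-q=\beta_2(e_{j_2}-v_2).$$

Since $\|e_{j_s}-v_s\|\ge1$, the coefficients are nonnegative and satisfy

$$\beta_1\le2\sqrt{l\theta},\qquad\beta_2\le\sqrt l,\qquad\beta_3\le2\sqrt{l(1-\theta)}.$$

Add the terms $\beta_se_{j_s}$ to $\hat p$ or $\hat q$, and add the terms $\beta_sv_s$ to $\delta$ or $\gamma$. The vector $\hat q$ gains one entry of size at most $\sqrt l$ at a coordinate where it was zero. The vectors $\beta_sv_s$ have disjoint supports in $J$, and their entries are at most $2\sqrt l/G\le1/4$ in absolute value. Thus the bounds on $\|\delta\|_\infty$ and $\|\gamma\|_\infty$ are preserved.

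Because $\delta,\gamma\in W$, we have $v_s^T\delta=\delta_{j_s}$ and $v_s^T\gamma=\gamma_{j_s}$. Both are at most $1/4$ in absolute value. The increase of $\|\delta\|^2+\|\gamma\|^2$ is therefore at most

$$\sum_{s=1}^3\Big(\frac{\beta_s}2+\frac{\beta_s^2}G\Big)\le\Big(\frac{2\sqrt2+1}2+\frac58\Big)\sqrt l\le3\sqrt l.$$

This proves (P3) for $k+1$.

**Step 3: a temporary matrix.** Split $p'=\omega+\sigma$, where

$$\omega\equiv p+\sqrt l\,(a-b),\qquad\sigma\equiv\sqrt l\,(a+b).$$

From (4), from $p,Dp,q\in W$, and from $p^Tq=l$, we obtain

$$\begin{aligned}
\omega^T\sigma&=l\,(\|a\|^2-\|b\|^2)=0,\\
\omega^TD\sigma&=l\,(a^TDa-b^TDb)=0,\\
\omega^Tq'&=p^Tq-l\,\|b\|^2=0.
\end{aligned}$$

Also $\omega\perp R$. Thus $\omega$ is orthogonal to

$$N\equiv R+\operatorname{span}\{\sigma,\,D\sigma,\,q'\}.$$

The subspace $Z$ is also orthogonal to $N$, because $Z\perp R$, $Z\perp q'$, and $\sigma\perp Z+DZ$. By (3), $2k+1\le n\le l-(k+3)$. Hence there is an $n$-dimensional subspace $V$ with

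$$Z+\operatorname{span}\{\omega\}\subset V\subset N^\perp.\tag{5}$$

Extend $U_k$ to an isometry $\tilde U$ from $\mathbf R^n$ onto $V$. The adversary returns the true answer for $\tilde U$. That is, it returns the minimizer $w$ together with

$$z=\tilde Uw,\qquad g=\tilde U^Tr,\qquad\text{where }r\equiv Dz+c.$$

**Step 4: recording the answer.** Let $r_\perp\equiv r-\tilde Ug$, which is the component of $r$ orthogonal to $V$. Define

$$Y'\equiv Y+\operatorname{span}\{w,g\},\qquad U_{k+1}\equiv\tilde U|_{Y'},\qquad R'\equiv R+\operatorname{span}\{r_\perp\}.$$

The rest of $\tilde U$ is discarded. The dimension bounds in (P1) hold. The new image $Z'$ lies in $V$, so $Z'\perp R'$ and $Z'\perp q'$.

Let $U$ be consistent with the new information. It is then consistent with the old information, and

$$Uw=z,\qquad U^T(Dz+c)=U^T(Ug+r_\perp)=g.$$

Since $-g\in\partial h(w)$, the unique answer for $U$ is again $(w,z,g)$. This proves (P1).

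It remains to check that $p'\perp r_\perp$. By (5), $\omega\in V$, while $\sigma$ and $D\sigma$ are orthogonal to $V$. Since $z\in V$ and $\sigma\perp c$,

$$p'^Tr_\perp=\sigma^Tr_\perp=\sigma^Tr=(D\sigma)^Tz+\sigma^Tc=0.$$

This completes (P2). The calculation holds for every $z\in V$, which is why the penalty $h$ can be arbitrary.

### 3.4 Completing the Data

After $T$ calls, the method outputs $\hat w$. If $\hat w\notin Y$, add to $Y$ the normalized component of $\hat w$ orthogonal to $Y$, and map it to a unit vector orthogonal to $Z$, $R$, and $q$. Now $\dim Z\le2T+1$, and $Z$ is still orthogonal to $R$ and $q$.

Since $p\perp R$ and (3) holds, some $n$-dimensional subspace of $R^\perp$ contains both $Z$ and $p$. Extend the recorded isometry to an isometry $U$ onto this subspace, and let $X=\sqrt l\operatorname{diag}(y)U$. By (P1), the method run on $X$ receives the same answers and outputs $\hat w$.

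For (a), take $\bar w=2U^Tp/\sqrt l$. Then $A\bar w=2p\ge\mathbf 1$, and $\|\bar w\|=2\sqrt{4T+1}$ by (P2).

For (b), let $\hat z=A\hat w$. We have $\hat z\in Z$, so

$$q^T\hat z=0.\tag{6}$$

Because $q$ is positive, some $\hat z_i$ is not positive.

For (c), the model $(\log l)\bar w$ has loss at most $1/l$ on each instance. With $\|\bar w\|_1\le\sqrt n\|\bar w\|$, this gives the bound on $f^*$. For the other bound, we use the Fenchel inequality

$$\phi(z)\ge H(\alpha)-\alpha z,\qquad H(\alpha)\equiv-\alpha\log\alpha-(1-\alpha)\log(1-\alpha),\tag{7}$$

which holds for $\alpha\in[0,1]$. Put $M=\sqrt l+3/2$ and $\alpha_i=q_i/M$. By (P3), all $\alpha_i$ lie in $(0,1]$, and at least $l-T$ of them lie in $[1/(2M),3/(2M)]$. For these coordinates,

$$H(\alpha_i)\ge\frac{\log(2M)}{2M}\ge\frac{\log l}{4M}.$$

Summing (7) and using (6) gives

$$\sum_i\phi(\hat z_i)\ge\frac{(l-T)\log l}{4(\sqrt l+3/2)}\ge\frac{\sqrt l\log l}5.$$

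Finally, suppose that $n\le C^2\sqrt l/10$. Since $4T+1\le\sqrt l/120$, we have $2\sqrt{n(4T+1)}\le C\sqrt l/17$. With $\sqrt l\ge600$, it follows that $f^*\le C\sqrt l\log l/15$. Hence $f(\hat w)\ge3f^*$. ∎

## 4. A GLMNET-type Method that Nearly Attains the Bound

We now show that weighted lasso sub-problems suffice to match Theorem 2 up to a logarithmic factor. The method is a short-step path-following scheme. Its ideas are standard; see Renegar (1988), Potra and Ye (1993) for entropy functions, and Tran-Dinh et al. (2014) for proximal steps. We give a full analysis because we need a version that fits Definition 1.

For $\mu\ge0$ and $\alpha\in(0,1)$, define

$$\psi_\mu(\alpha)\equiv\log\frac\alpha{1-\alpha}-\frac\mu\alpha+\frac\mu{1-\alpha}.$$

A model $w$ is optimal for (1) if and only if some $\alpha\in(0,1)^l$ satisfies

$$CA^T\alpha\in\partial\|w\|_1\tag{8}$$

and $(Aw)_i+\psi_0(\alpha_i)=0$ for all $i$. We keep (8), and we replace the second condition with $(Aw)_i+\kappa+\psi_\mu(\alpha_i)=0$. The offset $\kappa$ serves only to provide a starting point. Linearizing $\psi_\mu$ at the current $\alpha$ leads to the sub-problem

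$$\min_w\ \|w\|_1+C\sum_{i=1}^l\left(\frac{\big((Aw)_i+\kappa+\psi_\mu(\alpha_i)\big)^2}{2\psi_\mu'(\alpha_i)}-\alpha_i(Aw)_i\right).\tag{9}$$

From a solution $w^+$, we compute

$$\alpha_i^+=\alpha_i-\frac{(Aw^+)_i+\kappa+\psi_\mu(\alpha_i)}{\psi_\mu'(\alpha_i)}.\tag{10}$$

Problem (9) has the same form as the sub-problem of GLMNET, and constructing it takes $O(l)$ log operations.

---

**Algorithm 1** A path-following method with weighted lasso sub-problems

1. Let $\eta=1/(10\sqrt l)$ and $\alpha_0=1/(2+C\|X^Ty\|_\infty)$.
2. Set $w=0$, $\alpha=\alpha_0\mathbf 1$, $\mu=1$, and $\kappa=-\psi_1(\alpha_0)$.
3. While $\kappa>0$ or $\mu>\epsilon/(3Cl)$:
   - If $\kappa>\eta$, set $\kappa\leftarrow(1-\eta)\kappa$. Else if $\kappa>0$, set $\kappa\leftarrow0$. Else set $\mu\leftarrow(1-\eta)\mu$.
   - Update $w$ by (9) and $\alpha$ by (10).

---

**Theorem 4.** For any data, any $C>0$, and $0<\epsilon\le Cl$, Algorithm 1 with exactly solved sub-problems returns $w$ with $f(w)-f^*\le\epsilon$. The number of calls is at most

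$$10\sqrt l\,\log\frac{60\,l^{3/2}\,C\,(2+C\|X^Ty\|_\infty)}\epsilon+4.$$

The proof is in Appendix B. Combining the two theorems gives the following characterization.

**Corollary 5.** Let $l\ge600^2$, $4\le n\le l/2$, $1\le C\le l$, and $C^2\ge10n/\sqrt l$. Let $T^*$ be the least $T$ such that some deterministic $T$-call method guarantees $f(\hat w)\le2f^*$ on all data with $X^TX=lI$. Then

$$\min\big(\lfloor n/2\rfloor-1,\ \lfloor\sqrt l/600\rfloor\big)<T^*\le\min\big(n,\ O(\sqrt l\log l)\big).$$

*Proof.* The lower bound is Theorem 2. The $n$ products $Ae_j$ reveal the data, so $T^*\le n$. If $X^TX=lI$, then $\|X^Ty\|_\infty\le l$ and $\|Aw\|_\infty\le\sqrt l\|w\|_1$. The latter inequality implies $f^*\ge\min(l^{-1/2},Cl\phi(1))=l^{-1/2}$. Apply Theorem 4 with $\epsilon=l^{-1/2}$. ∎

## 5. Sub-problems with Three Pieces

The reason for using a sub-problem is to evaluate the loss less often. Theorem 2 does not say that many evaluations are necessary. We show that few are needed if the quadratic approximation is used only near the current margin.

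Fix $\Lambda\ge1$. Given the current margin $z$ of an instance, we approximate its loss at a new margin $s$ by

$$m_z(s)\equiv\begin{cases}
\phi(z)+\phi'(z)\bar t+\phi''(z)\bar t^{\,2}+\max(0,\bar t-t)&\text{if }|z|<2\Lambda,\\
e^{-\Lambda}+\max(0,\Lambda-s)&\text{if }z\ge2\Lambda,\\
e^{-\Lambda}+\max(0,\Lambda+s)-s&\text{if }z\le-2\Lambda.
\end{cases}$$

Here $t=s-z$, and $\bar t$ is $t$ clipped to $[-1/2,1/2]$. In the first case, $m_z$ is quadratic on a window of width one, has slope $-1$ to its left, and is constant to its right. It is convex because $\phi'(z)\pm\phi''(z)\in[-1,0]$. Starting from $w^0=0$, we let

$$w^{k+1}\in\arg\min_w\ \|w\|_1+C\sum_{i=1}^lm_{(Aw^k)_i}\big((Aw)_i\big).\tag{11}$$

Each iteration takes $O(l)$ exp/log operations and uses no line search.

**Theorem 6.** Let $C>0$, $0<\epsilon\le Cl$, and $\Lambda=2\log(32Cl/\epsilon)$. For any data, the iterates (11) satisfy $f(w^k)-f^*\le\epsilon$ for all $k\ge32\log^2(32Cl/\epsilon)$.

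The proof is in Appendix C. It compares the approximation with a rescaled copy of the loss, as in iterative refinement for $\ell_p$ regression (Adil et al., 2019). Piecewise approximations of separable convex functions also underlie the scaling method of Hochbaum and Shanthikumar (1990).

In the setting of Corollary 5 with $n\ge\sqrt l$, we thus need $\Omega(\sqrt l)$ quadratic sub-problems but only $O(\log^2l)$ sub-problems of the form (11). Problem (11) is a convex quadratic program with linear constraints on the margins, and it may be much harder than a weighted lasso. We make no claim about the total running time.

## 6. L2-loss SVM and Linear Inequalities

The construction of the data in Section 3 does not use the loss function. It therefore applies to other problems.

**Theorem 7.** Assume (3), and fix any deterministic $T$-call method.

(a) Let $\phi(z)$ in (1) be replaced with $\max(0,1-z)^2$. For every $C>0$, there are data with $X^TX=lI$ on which

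$$f(\hat w)\ge\frac{Cl}{4(T+1)}\qquad\text{and}\qquad f^*\le2\sqrt{n(4T+1)}.$$

(b) There are matrices $A$ and $\tilde A$ with $A^TA=\tilde A^T\tilde A=lI$ on which the method receives identical answers. The system $Aw\ge\mathbf 1$ has a solution of norm at most $2\sqrt{4T+1}$, while $\tilde Aw\ge0$ holds only for $w=0$.

*Proof.* Use the data of Section 3.4. For (a), the model $\bar w$ has zero loss. By (6),

$$\sum_iq_i\max(0,1-\hat z_i)\ge\sum_iq_i\ge l/2.$$

The Cauchy–Schwarz inequality and $\|q\|^2=(T+1)l$ give the bound on $f(\hat w)$.

For (b), let $\tilde A=\sqrt l\,\tilde U$, where $\tilde U$ is the temporary matrix of the last call. It is consistent with the information recorded after that call, so it produces all $T$ answers. By (5), its range is orthogonal to the final positive vector $q$. Hence $\tilde Aw\ge0$ forces $\tilde Aw=0$, and so $w=0$. ∎

Part (b) applies to every deterministic interior-point method that accesses the constraint matrix only through products and systems with matrices $A^TDA$. The barrier, the neighborhood, and the step sizes may be arbitrary. In this model, the exponent $1/2$ of the number of constraints in the short-step bound cannot be lowered, even for systems with a polynomially large margin.

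## 7. Discussions and Conclusions

We have shown that a deterministic method built on quadratic sub-problems needs about $\min(n,\sqrt l)$ of them in the worst case, under the conditions of Corollary 5. No choice of weights, penalties, or step sizes avoids this cost. A polylogarithmic number of outer iterations is possible with a different form of sub-problem.

The lower bound has several restrictions. The difficult data depend on the method, so the result does not contradict the small iteration counts seen in practice. It covers exact answers, and hence any guarantee that assumes only an accuracy bound from the inner solver. It does not cover an outer loop that reads the full Hessian or benefits from the particular errors of a truncated coordinate descent solver. A cycle of coordinate descent on (1) reads every column and counts as $n$ calls, so the bound gives no information about that method.

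Two questions remain open. The first is the optimal number of calls for randomized methods. The result of Lee and Sidford (2014) suggests that it is smaller when $n$ is much less than $l$. The second is whether the logarithmic factor in Theorem 4 is necessary.

## Appendix A. Proof of Lemma 3

Let $b_i\in\mathbf R^m$ be the $i$th row of an $l\times m$ matrix whose columns span $W$. The condition $e_j-v\perp W$ means $b_j=\sum_iv_ib_i$. We use a maximum-volume argument known in subset selection (de Hoog and Mattheij, 2007; Avron and Boutsidis, 2013).

We claim that every set $S$ of more than $2m$ indices has a subset $B$ of size $2m$ with the following property. For each $j\in S\setminus B$, there are coefficients with $b_j=\sum_{i\in B}c_ib_i$ and $\|c\|\le1$.

To prove the claim, work in the span of $\{b_i:i\in S\}$, whose dimension is $m'\le m$. The case $m'=0$ is trivial. Otherwise, choose $B$ of size $2m$ to maximize the determinant of $M_B\equiv\sum_{i\in B}b_ib_i^T$. The maximum is positive. For $j\in S\setminus B$, let

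$$M'=M_B+b_jb_j^T,\qquad\tau_i=b_i^T(M')^{-1}b_i\quad(i\in B\cup\{j\}).$$

We have $\sum_i\tau_i=m'$ and $\det(M'-b_ib_i^T)=(1-\tau_i)\det M'$. By the choice of $B$, $\tau_j$ is the smallest of these $2m+1$ numbers, so $\tau_j\le1/2$. The coefficients $c_i=b_i^TM_B^{-1}b_j$ represent $b_j$ and satisfy

$$\|c\|^2=b_j^TM_B^{-1}b_j=\frac{\tau_j}{1-\tau_j}\le1.$$

Now apply the claim $G$ times, each time to the indices of $J$ not yet selected. This gives disjoint sets $B_1,\dots,B_G$, and some $j\in J$ lies in none of them. Thus $b_j$ has $G$ representations with disjoint supports and norms at most one. Their average $v$ satisfies $\|v\|_\infty\le1/G$ and $\|v\|^2\le1/G$. ∎

## Appendix B. Proof of Theorem 4

Call $(w,\alpha)$ a *valid pair* if $\alpha\in(0,1)^l$ and (8) holds. With $z=Aw$, define

$$\rho_i\equiv z_i+\kappa+\psi_\mu(\alpha_i),\qquad\lambda^2\equiv\sum_i\frac{\rho_i^2}{\mu\,\psi_\mu'(\alpha_i)}.$$

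Let $\underline\alpha_i\equiv\min(\alpha_i,1-\alpha_i)$. We have

$$\psi_\mu'(\alpha_i)=\frac1{\alpha_i}+\frac1{1-\alpha_i}+\frac\mu{\alpha_i^2}+\frac\mu{(1-\alpha_i)^2}\ge\frac\mu{\underline\alpha_i^2}.\tag{12}$$

Since $A^T\mathbf 1=X^Ty$, the initial pair is valid, and it has $\lambda=0$. We show that every iteration ends with a valid pair and $\lambda\le5/48$.

**Changing the parameters gives $\lambda\le1/4$.** There are three cases, and $\mu=1$ in the first two.

- Suppose $\kappa$ is multiplied by $1-\eta$. Replace $w$ with $(1-\eta)w$. This preserves (8) and does not affect (9). The residual becomes $(1-\eta)\rho_i+\eta\psi_1(\alpha_i)$. By (12),
 $$|\psi_1(\alpha_i)|/\sqrt{\psi_1'(\alpha_i)}\le\underline\alpha_i\log(1/\underline\alpha_i)+1<1.4.$$
 Hence $\lambda\le5/48+0.14<1/4$.
- Suppose $\kappa\le\eta$ is set to zero. By (12), $\lambda$ grows by at most $\eta\sqrt l/2=0.05$.
- Suppose $\mu$ is multiplied by $1-\eta$. Each $\rho_i$ changes by at most $\eta\mu/\underline\alpha_i\le\eta\sqrt{\mu\psi_\mu'(\alpha_i)}$, and each $\mu\psi_\mu'(\alpha_i)$ is multiplied by at least $(1-\eta)^2$. Hence $\lambda\le(5/48+0.1)/0.9<1/4$.

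**Solving the sub-problem restores $\lambda\le5/48$.** The optimality condition of (9) is $CA^T\alpha^+\in\partial\|w^+\|_1$. Put $\Delta\alpha=\alpha^+-\alpha$ and $\Delta z=Aw^+-z$. Monotonicity of the subdifferential gives $\Delta\alpha^T\Delta z\ge0$. By (10),

$$\psi_\mu'(\alpha_i)\Delta\alpha_i+\Delta z_i=-\rho_i.$$

Multiply by $\Delta\alpha_i$, sum, and apply the Cauchy–Schwarz inequality. We obtain

$$\sum_it_i^2\le\lambda^2\le\frac1{16},\qquad\text{where }t_i\equiv|\Delta\alpha_i|\sqrt{\psi_\mu'(\alpha_i)/\mu}.$$

By (12), $|\Delta\alpha_i|\le t_i\underline\alpha_i$. Thus the new pair is valid, and for $s\in[0,1]$,

$$(1+st_i)^{-2}\le\frac{\psi_\mu'(\alpha_i+s\Delta\alpha_i)}{\psi_\mu'(\alpha_i)}\le(1-st_i)^{-2}.$$

The new residual is $\rho_i^+=\psi_\mu(\alpha_i^+)-\psi_\mu(\alpha_i)-\psi_\mu'(\alpha_i)\Delta\alpha_i$. Integrating over $s$ gives

$$\frac{|\rho_i^+|}{\sqrt{\mu\psi_\mu'(\alpha_i^+)}}\le\frac{t_i^2(1+t_i)}{1-t_i}\le\frac53t_i^2.$$

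The new value of $\lambda$ is therefore at most $5/48$.

**If $\kappa=0$ and $\lambda\le1/4$, then $f(w)-f^*\le3Cl\mu$.** By (8), $\|w'\|_1\ge C\alpha^TAw'$ for all $w'$, with equality at $w$. With (7), this gives $f^*\ge C\sum_iH(\alpha_i)$. Hence

$$f(w)-f^*\le C\sum_i\big(\phi(z_i)+\alpha_iz_i-H(\alpha_i)\big)=C\sum_iE\big(\alpha_i,\ z_i+\psi_0(\alpha_i)\big),$$

where

$$E(\alpha,t)\equiv\log(1-\alpha+\alpha e^{-t})+\alpha t.\tag{13}$$

Fix one term and omit its index. Since $E(\alpha,t)=E(1-\alpha,-t)$ and $\psi_\mu(1-\alpha)=-\psi_\mu(\alpha)$, we may assume $\alpha\le1/2$. With $x=\mu/\alpha$, we have

$$t=\rho+x\,\frac{1-2\alpha}{1-\alpha},\qquad|\rho|\le\tfrac14\sqrt{2x+2x^2}\le\tfrac12\max(\sqrt x,x).$$

- If $x\le1$, then $|t|\le1.5\sqrt x$, so $E\le\alpha(e^{-t}-1+t)\le\alpha t^2\le2.25\mu$.
- If $x>1$ and $t\ge0$, then $E\le\alpha t\le1.5\mu$.
- If $x>1$ and $t<0$, then $(1-2\alpha)/(1-\alpha)<1/2$, so $\alpha>1/3$. Then $E\le|t|\le x/2\le1.5\mu$.

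The claimed bound follows, and the output has error at most $\epsilon$.

**Number of calls.** One call computes $X^Ty$. Initially $0\le\kappa\le2/\alpha_0$, so $\kappa$ reaches zero within $\eta^{-1}\log(2/(\alpha_0\eta))+2$ iterations. At most $\eta^{-1}\log(3Cl/\epsilon)+1$ further iterations reduce $\mu$. The sum is the stated bound. ∎

## Appendix C. Proof of Theorem 6

Let $K=16\Lambda$. We first prove that for all $z$ and $s$,

$$\phi(s)\le m_z(s),\qquad m_z\Big(z+\frac{s-z}K\Big)\le\Big(1-\frac1K\Big)\phi(z)+\frac{\phi(s)}K+e^{-\Lambda}.\tag{14}$$

Because $\phi(s)=\phi(-s)-s$ and $m_z(s)=m_{-z}(-s)-s$, we may assume $z\ge0$.

Suppose that $z\ge2\Lambda$. The first inequality follows from $\phi(\Lambda)\le e^{-\Lambda}$ and $-1\le\phi'\le0$. The second follows from $\phi\ge0$ and

$$\Lambda-(1-1/K)z-s/K\le-s/K\le\phi(s)/K.$$

Now suppose that $0\le z<2\Lambda$. Let $\alpha=-\phi'(z)\le1/2$ and $v=\phi''(z)=\alpha(1-\alpha)$. Subtract the tangent $\phi(z)-\alpha t$ from both $\phi(z+t)$ and $m_z(z+t)$. The first function becomes $E(t)\equiv E(\alpha,t)$ of (13), and the second becomes

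$$Q(t)=\begin{cases}
vt^2&\text{if }|t|\le1/2,\\
v/4+\alpha(t-1/2)&\text{if }t\ge1/2,\\
v/4+(1-\alpha)(|t|-1/2)&\text{if }t\le-1/2.
\end{cases}$$

It suffices to show $KQ(t/K)\le E(t)\le Q(t)$. Integrating $|\phi'''|\le\phi''$, as in Bach (2010), gives

$$v(e^{-|t|}-1+|t|)\le E(t)\le v(e^{|t|}-1-|t|).$$

The upper estimate yields $E\le Q$ on $[-1/2,1/2]$. This extends to all $t$ because $-(1-\alpha)\le E'\le\alpha$. For the other inequality, we consider three ranges.

- If $|t|\le K/2$, the lower estimate and $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$ give
 $$E(t)\ge\frac{vt^2}{2+|t|}\ge\frac{vt^2}K=KQ(t/K).$$
- If $t\ge K/2$, then
 $$KQ(t/K)=\alpha t-\frac{K\alpha(1+\alpha)}4\le\alpha t+\log(1-\alpha)\le E(t).$$
- If $t\le-K/2$, then, using $\log(1/\alpha)\le z+\log2\le3\Lambda$,
 $$KQ(t/K)=(1-\alpha)|t|-\frac{K(1-\alpha)(2-\alpha)}4\le(1-\alpha)|t|-3\Lambda\le(1-\alpha)|t|+\log\alpha\le E(t).$$

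This proves (14).

Let $w^*$ minimize (1). Compare $w^{k+1}$ with $w^k+(w^*-w^k)/K$ in (11). By (14) and convexity of the 1-norm,

$$f(w^{k+1})-f^*\le(1-1/K)\big(f(w^k)-f^*\big)+Cl\,e^{-\Lambda}.$$

Since $f(0)\le Cl$, it follows that

$$f(w^k)-f^*\le Cl\big(e^{-k/K}+Ke^{-\Lambda}\big).$$

From $\Lambda\le e^{\Lambda/2}$, we get $Ke^{-\Lambda}\le16e^{-\Lambda/2}=\epsilon/(2Cl)$. For $k\ge32\log^2(32Cl/\epsilon)$, we also have $e^{-k/K}\le\epsilon/(32Cl)$. The theorem follows. ∎
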